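\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Ball}{\mathcal B}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf CENTRAL LIMIT THEOREM IN H\"OLDER SPACES:\\[2mm]
A PROOF WITHOUT CHAINING.}

\vspace{6mm}
{\sc Abstract.}
\end{center}

We give a short proof of the H\"older estimate and the Central Limit Theorem
of Ostrovsky and Sirota for random fields with increments in a Grand Lebesgue
space, under a power lower bound on the measure of balls. Chaining and the
Garsia--Rodemich--Rumsey inequality are replaced by one observation: near a
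pair of points that maximizes the H\"older quotient, all difference quotients
are large.

We require the comparison between the distances to be uniform and, for the
limit theorem, the Grand Lebesgue norm to involve a moment of order greater
than two. The original statement leaves these conditions implicit, and we show
by examples that neither can be dropped.

\section{Notations. Statement of problem. Earlier work.}

Let $X$ be a set and $\rho$ a semi-distance on it. For $f:X\to\mathbb R$ let
$[f]_\rho$ be the least $L$ such that $|f(x)-f(y)|\le L\rho(x,y)$ for all
$x,y$, or $\infty$ if there is none. The H\"older space $H(\rho)$ consists of
the functions with finite norm $\sup|f|+[f]_\rho$. Its closed subspace
$H^o(\rho)$ is defined by the condition
\[
 \sup_{\rho(x,y)\le\delta}|f(x)-f(y)|=o(\delta),\qquad\delta\to0+.
\]
For two semi-distances we write $w\ll\rho$ if $w\le K\rho$ for some constant
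$K>0$, and $w/\rho\to0$ uniformly as $w\to0+$.

A random field $\eta$ on $X$ is {\it separable} for a semi-distance $d$ if
there is a countable set $T\subset X$ with the following property: almost
surely, every $x\in X$ admits $t_k\in T$ with $d(t_k,x)\to0$ and
$\eta(t_k)\to\eta(x)$. We put $|\zeta|_p=(\E|\zeta|^p)^{1/p}$.

Throughout, $\xi$ is a real centered random field on $X$ with finite
variances, $\xi_1,\xi_2,\ldots$ are independent copies of it, and
\[
 S_n=n^{-1/2}(\xi_1+\dots+\xi_n).
\]
By $S_\infty$ we denote a separable version of the centered Gaussian field
with the covariance of $\xi$.

\begin{definition}
The field $\xi$ satisfies the Central Limit Theorem (CLT) in $H^o(\rho)$ if
$\xi$ and $S_\infty$ lie in $H^o(\rho)$ almost surely and the laws of $S_n$
converge weakly in this space to the law of $S_\infty$.
\end{definition}

{\bf Our purpose is to give an elementary proof of the main result of
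Ostrovsky and Sirota \cite[Theorems 4.1 and 4.2]{OS}.} It is stated in
Section 4 under the same numbers. We make two hypotheses explicit: the
comparison of distances is uniform, and the CLT uses a moment of order $p>2$.
Without them the printed statement is false, see Remarks \ref{uniform} and
\ref{two}. We do not treat the rectangle H\"older spaces or the Orlicz space
results of \cite{OS}.

Weak convergence in H\"older spaces goes back to Lamperti \cite{La}; for the
CLT see Ra\v ckauskas and Suquet \cite{RS}. Heinkel \cite{He} applied
majorizing measures to the CLT in spaces of continuous functions. The
difficulty in \cite{OS} is a moment bound for the H\"older seminorm. It is
quoted there from \cite{OS2}, which derives it from the Arnold--Imkeller
extension \cite{AI} of the Garsia--Rodemich--Rumsey inequality \cite{GRR}.

The shortest proof of this bound that we know of is Campanato's argument
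\cite{Ca}. One telescopes the averages of a path over shrinking balls, sums
the series, and identifies its limit with the path. Sharper bounds are due to
Kwapie\'n and Rosi\'nski \cite{KR}, Bednorz \cite{Be}, and Kr\"atschmer and
Urusov \cite{KU}. Cox and van Winden \cite{CW} obtain a short proof of the
Kolmogorov--Chentsov theorem on doubling spaces from a chaining embedding. All
these arguments pass through a sequence of scales.

Lemma \ref{key} below uses a single scale and finite sums. The rest of the
proof is the usual tightness argument, which we give in full. It relies on
Khintchine's inequality, the finite-dimensional CLT, and the theorems of
Arzel\`a--Ascoli and Prokhorov.

The ingredients of the lemma have precedents. The double sum $Z$ is the
functional of \cite{GRR,AI}. Moving a majorizing measure to a finite set by a
nearest point map is a standard device, see \cite[Chapter 11]{LT}. Absorbing
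a fraction of a H\"older seminorm is familiar from Schauder theory \cite{Si},
and maximizing pairs appear in the study of extremals for Morrey's inequality
\cite{HS}. We have not seen them combined to replace chaining.

\section{Majorizing measures and the extremal pair.}

Let $d$ be a semi-distance on $X$, with closed balls $\Ball(x,r)$ and diameter
$D$. We exclude the trivial case $D=0$. Let $m$ be a probability measure on
$X$ for which the balls are measurable. The condition of \cite{OS} is that,
for some $\theta>0$ and $C_0<\infty$,
\begin{equation}\label{mass}
 m(\Ball(x,r))^2\ge r^\theta/C_0,\qquad x\in X,\quad 0<r\le D.
\end{equation}
It implies $D\le C_0^{1/\theta}$. It also makes $(X,d)$ totally bounded,
because the number of disjoint balls of any given radius is bounded.

\begin{lemma}\label{key}
Assume \eqref{mass}. Let $p\ge1$, $p>\theta$ and $\alpha=1-\theta/p$. If the
field $\eta$ is separable for $d$ and $|\eta(x)-\eta(y)|_p\le d(x,y)$ for all
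$x,y$, then
\[
 \big|\,[\eta]_{d^\alpha}\big|_p\le 2\cdot4^{1/\alpha}\,C_0^{1/p}.
\]
\end{lemma}

\begin{proof}
Two points at distance zero carry almost surely the same value. So, by
separability and monotone convergence, it suffices to prove the bound for
\[
 M=\max_{x,y\in F,\ x\ne y}\frac{|\eta(x)-\eta(y)|}{d(x,y)^\alpha},
\]
where $F$ is a finite set of points at positive distances from each other.

Let $\pi(z)$ be the point of $F$ nearest to $z\in X$, with ties broken by a
fixed order, and let $\mu$ be the image of $m$ under $\pi$. For $x\in F$ we
have $d(x,\pi(z))\le d(x,z)+d(z,\pi(z))\le2d(x,z)$. Hence
\begin{equation}\label{mu}
 \mu(\Ball(x,r))^2\ge(r/2)^\theta/C_0,\qquad x\in F,\quad0<r\le2D.
\end{equation}
Put
\[
 Z=\sum_{u,v\in F,\ u\ne v}
 \left(\frac{|\eta(u)-\eta(v)|}{d(u,v)}\right)^p\mu(u)\mu(v),
 \qquad\text{so that}\quad \E Z\le1.
\]

Fix an outcome, let $(x,y)$ be a pair at which $M$ is attained, and put
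$\delta=d(x,y)$ and $\varepsilon=4^{-1/\alpha}\le1/4$. If $u,v\in F$ lie
within $\varepsilon\delta$ of $x$ and $y$ respectively, then
$0<d(u,v)\le2\delta$. By the definition of $M$,
\begin{equation}\label{pair}
 |\eta(u)-\eta(v)|\ge M\delta^\alpha-2M(\varepsilon\delta)^\alpha
 =\tfrac12M\delta^\alpha.
\end{equation}
Keep only these pairs $(u,v)$ in $Z$ and apply \eqref{mu}:
\[
 Z\ge\left(\frac{M\delta^{\alpha-1}}4\right)^p
 \frac{(\varepsilon\delta/2)^\theta}{C_0}
 =\left(\frac M4\right)^p\frac{(\varepsilon/2)^\theta}{C_0}.
\]
The random scale $\delta$ has cancelled, since $(1-\alpha)p=\theta$. Taking
expectations gives
$|M|_p\le4(2/\varepsilon)^{1-\alpha}C_0^{1/p}
=2^{1-\alpha}4^{1/\alpha}C_0^{1/p}$.
\end{proof}

\section{The CLT under a single moment condition.}

Assume \eqref{mass}, let $0<\alpha<1$, and put $w=d^\alpha$ and
\[
 Q_R=\{f:\ \sup|f|\le R,\ [f]_w\le R\},\qquad R=1,2,\ldots
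\]
We first recall the standard compact embedding.

\begin{lemma}\label{compact}
If $w\ll\rho$, then each $Q_R$ is a compact subset of $H^o(\rho)$.
\end{lemma}

\begin{proof}
Given $\varepsilon>0$, choose $t_0>0$ so that $w\le\varepsilon\rho$ wherever
$w\le t_0$. Elsewhere $\rho>t_0/K$. So with $t=\varepsilon t_0/K$ we have
\[
 \min(w,t)\le\varepsilon\rho\quad\text{on }X\times X.
\]
If $f\in Q_R$, then $[f]_\rho\le KR$, and
$|f(x)-f(y)|\le R\varepsilon\rho(x,y)$ whenever $\rho(x,y)<t/\varepsilon$.
Thus $f\in H^o(\rho)$. If $f,g\in Q_R$ and $\sup|f-g|\le Rt$, the increments
of $f-g$ are at most $2R\min(w,t)$, so $[f-g]_\rho\le2R\varepsilon$. Hence the
H\"older and uniform topologies agree on $Q_R$, which is uniformly compact by
the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{theorem}\label{single}
Assume \eqref{mass}, and let $p\ge2$ and $p>\theta$. Suppose that $\xi$ is
separable for $d$ and that $|\xi(x)-\xi(y)|_p\le L\,d(x,y)$ for some constant
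$L>0$ and all $x,y$. If $d^{1-\theta/p}\ll\rho$, then $\xi$ satisfies the CLT
in $H^o(\rho)$.
\end{theorem}

\begin{proof}
Take $\alpha=1-\theta/p$. By Lemma \ref{key}, the paths of $\xi$ are almost
surely $d$-continuous. So are those of $S_n$, which is therefore separable.

Khintchine's inequality states that
$|\sum a_i\sigma_i|_p\le\sqrt p\,(\sum a_i^2)^{1/2}$ for independent random
signs $\sigma_i$ and $p\ge2$. For independent centered identically distributed
$\zeta_i$, symmetrization, this inequality and the triangle inequality in
$L_{p/2}$ give
\[
 \Big|\sum_{i\le n}\zeta_i\Big|_p
 \le2\sqrt p\,\Big|\sum_{i\le n}\zeta_i^2\Big|_{p/2}^{1/2}
 \le2\sqrt{pn}\,|\zeta_1|_p.
\]
Hence $|S_n(x)-S_n(y)|_p\le2\sqrt p\,L\,d(x,y)$. This also holds for
$n=\infty$, by Fatou's lemma and the scalar CLT. Lemma \ref{key} now bounds
$[S_n]_w$ in $L_p$, uniformly in $1\le n\le\infty$. For a fixed $x_0\in X$ we
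have $\sup|S_n|\le|S_n(x_0)|+D^\alpha[S_n]_w$ and
$|S_n(x_0)|_2=|\xi(x_0)|_2$. By Markov's inequality,
\begin{equation}\label{tight}
 \lim_{R\to\infty}\ \sup_{1\le n\le\infty}\PP(S_n\notin Q_R)=0.
\end{equation}

So all these fields lie almost surely in $Q=\bigcup_RQ_R\subset H^o(\rho)$.
The evaluations at the points of a countable $d$-dense set are continuous and
separate the elements of $Q$. Since each $Q_R$ is compact, they generate the
Borel $\sigma$-field of $Q$. Thus the $S_n$ are random elements of $Q$, and a
law on $Q$ is determined by its finite-dimensional distributions. By
\eqref{tight}, Lemma \ref{compact} and Prokhorov's theorem, every subsequence
of the laws of $S_n$ has a further subsequence that converges weakly on $Q$.
The finite-dimensional CLT identifies the limit as the law of $S_\infty$.
\end{proof}

\section{Main result: Grand Lebesgue spaces.}

Let $1\le A<B\le\infty$, and let $\psi$ be a continuous function on $(A,B)$
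with $\inf\psi>0$. The Grand Lebesgue norm and the natural distance of $\xi$
are
\[
 \|\zeta\|_{G\psi}=\sup_{A<p<B}\frac{|\zeta|_p}{\psi(p)},\qquad
 d(x,y)=\|\xi(x)-\xi(y)\|_{G\psi}.
\]
In this section we assume that $d$ is finite, that $\xi$ is separable for $d$,
and that \eqref{mass} holds with $\theta<A$.

\begin{theorem}\label{main1}
For every $p\in(A,B)$ the paths of $\xi$ lie almost surely in
$H(d^{1-\theta/p})$, and
\begin{equation}\label{moment}
 \left|\sup_{d(x,y)>0}\frac{|\xi(x)-\xi(y)|}{d(x,y)^{1-\theta/p}}\right|_p
 \le C\psi(p)\le\frac{C\psi(p)}{1-\theta/p},
\end{equation}
where $C=2\cdot4^{A/(A-\theta)}\max(1,C_0)$. If a semi-distance $\rho$
satisfies
\begin{equation}\label{rho}
 d^{1-\theta/A}\le K\rho\quad\text{for some constant }K,
\end{equation}
in particular if $d^{1-\theta/A}\ll\rho$, then $\xi\in H^o(\rho)$ almost
surely.
\end{theorem}

\begin{proof}
Apply Lemma \ref{key} to $\eta=\xi/\psi(p)$ and note that
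$1/\alpha\le A/(A-\theta)$. This gives \eqref{moment} and the first assertion.
By \eqref{rho} we have $d^{1-\theta/p}\le Kd^{\theta/A-\theta/p}\rho$, so
$d^{1-\theta/p}\ll\rho$. The last assertion follows from Lemma \ref{compact}.
\end{proof}

\begin{theorem}\label{main2}
If $B>2$ and $\rho$ satisfies \eqref{rho}, then $\xi$ satisfies the CLT in
$H^o(\rho)$.
\end{theorem}

\begin{proof}
Choose $p$ with $\max(A,2)<p<B$. We have just seen that
$d^{1-\theta/p}\ll\rho$, so Theorem \ref{single} applies with $L=\psi(p)$.
\end{proof}

The proof of the main result is complete. The following remarks compare our
hypotheses with those printed in \cite{OS}.

\begin{remark}\label{uniform}
In \cite[(1.4)]{OS} the relation $\ll$ is defined by a limit at each fixed
point. This is not sufficient. Let $X=[-1,1]$ carry the uniform measure, let
$\xi(x)=gx$ with $g$ standard normal, and let $\psi(p)=|g|_p$ on $(3,\infty)$.
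Then $d(x,y)=|x-y|$, and \eqref{mass} holds with $\theta=2$. Put
\[
 \rho(x,y)=|x-y|+\big||x|-|y|\big|^{1/4}.
\]
For each fixed $x$ we have $d^{1/3}(x,y)/\rho(x,y)\to0$ as $y\to x$. But
$|\xi(x)-\xi(-x)|=|g|\,\rho(x,-x)$, so almost surely $\xi\notin H^o(\rho)$.

Once the limit $d^{1-\theta/A}/\rho\to0$ is taken uniformly as $d\to0$,
condition \eqref{rho} is necessary for the conclusion, so nothing is lost by
assuming it. Indeed, if it fails, there are pairs with $\rho(x_k,y_k)\to0$ and
$\inf_kd(x_k,y_k)>0$. By total boundedness we may assume that
$\zeta_k=\xi(x_k)-\xi(y_k)$ is a Cauchy sequence in $G\psi$. If
$\xi\in H(\rho)$ almost surely, then $\zeta_k\to0$ almost surely. Fatou's
lemma then gives $d(x_k,y_k)=\|\zeta_k\|_{G\psi}\to0$, a contradiction.
\end{remark}

\begin{remark}\label{two}
The condition $B>2$ enters \cite{OS} tacitly, through Rosenthal's inequality.
It cannot be omitted. Let $\theta<A<B\le2$ and $X=\{1,2,\ldots,\infty\}$. Put
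$\xi(\infty)=0$. Let the other $\xi(k)$ be independent, equal to
$\pm q_k^{-1/2}$ with probability $q_k/2$ each and to $0$ otherwise, where
$q_k=\exp(-2^k)$. With $s=1/p-1/2$ and $\psi(p)=1/s$ we get
\[
 d(k,\infty)\le\sup_{s>0}s\,e^{-2^ks}\le2^{-k}.
\]
Give the point $\infty$ mass $1/2$ and the point $k$ mass proportional to
$2^{-k\theta/2}$. Then \eqref{mass} holds, because $\Ball(k,r)$ contains
$\infty$ when $r\ge2^{-k}$. However, the $S_\infty(k)$ are independent
standard normal variables. So $S_\infty$ is unbounded and lies in no space
$H^o(\rho)$.
\end{remark}

\begin{remark}
One may instead assume that $\xi$ is separable and continuous in probability
for a given compact metric on $X$, with $m$ a Borel measure. This case reduces
to ours. For $p\in(A,B)$ the semi-distance
$d'(x,y)=|\xi(x)-\xi(y)|_p/\psi(p)$ is continuous by uniform integrability, so
$\xi$ is separable for $d'$. Since $d'\le d$, it satisfies \eqref{mass}. By
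Lemma \ref{key} the paths are almost surely $d'$-continuous, hence
$d$-continuous, and $\xi$ is separable for $d$.
\end{remark}

\section{Lowering the degree.}

This section is not used above. The constant in \eqref{moment} depends on $A$,
as it may in \cite{OS}, but it grows faster as $A\downarrow\theta$ than the
constant obtained by chaining. We remove this dependence by showing that the
extremal pair also allows $\theta$ to be replaced by any number greater than
$\theta/2$. This range of exponents is known \cite[Theorem 1.1]{KU}; the proof
there uses chaining and Talagrand's reduction of pairs.

\begin{proposition}
Assume \eqref{mass}. Let $p\ge1$, $\lambda\ge1$ and $\beta>0$ satisfy
\[
 \gamma:=(1-\beta)p-(1+1/\lambda)\theta/2>0.
\]
If $\eta$ is separable for $d$ and $|\eta(x)-\eta(y)|_p\le d(x,y)$ for all
$x,y$, then $\big|[\eta]_{d^\beta}\big|_p$ is bounded by a continuous function
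of $(p,\lambda,\beta,\theta,C_0)$.
\end{proposition}

\begin{proof}
The sign $\lesssim$ hides such a function. Take $F$, $\mu$, $M$ and $\delta$
as in Lemma \ref{key}, with $\beta$ in place of $\alpha$. For $u\in F$ and
$0<r\le2D$ define
\[
 P_{u,r}(z)=\frac1N\Big(1+\frac{d(u,z)}r\Big)^{-\lambda p}\mu(z),\qquad
 G_r(u)=\sum_{z\in F}|\eta(u)-\eta(z)|^pP_{u,r}(z),
\]
where $N=N(u,r)$ makes $P_{u,r}$ a probability on $F$. By \eqref{mu},
$N\gtrsim r^{\theta/2}$. Jensen's inequality gives
\[
 \E G_r(u)\le r^p\Big(\sum_z\Big(1+\frac{d(u,z)}r\Big)^{\lambda p}
 P_{u,r}(z)\Big)^{1/\lambda}
 =r^pN^{-1/\lambda}\lesssim r^{p-\theta/(2\lambda)}.
\]
If $d(u,v)\le r$, then $P_{u,r}\le4^{\lambda p}P_{v,r}$. Averaging the
triangle inequality through a point $z$ with law $P_{u,r}$, we get
$|\eta(u)-\eta(v)|^p\lesssim G_r(u)+G_r(v)$.

Among the numbers $r_k=2^{1-k}D$, $k\ge0$, choose $r\in[2\delta,4\delta)$. By
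\eqref{pair}, $M^pr^{\beta p}\lesssim G_r(u)+G_r(v)$ for $u$ and $v$ in two
balls, each of $\mu$-measure $\gtrsim r^{\theta/2}$. Averaging over these
balls gives
\[
 M^p\lesssim\sum_{k\ge0}r_k^{-\beta p-\theta/2}\sum_{u\in F}G_{r_k}(u)\mu(u).
\]
Therefore $\E M^p\lesssim\sum_kr_k^\gamma\lesssim1$.
\end{proof}

\begin{remark}
For $\theta<p\le2\theta$ take $\lambda=2$ and $\beta=1-7\theta/(8p)$. Then
$\beta\ge1/8$, $\beta>1-\theta/p$ and $\gamma=\theta/8$, so the bound is
uniform in $p$. For $p>2\theta$ the constant of Lemma \ref{key} is at most
$32\max(1,C_0)$. Hence the constant $C$ in \eqref{moment} can be chosen to
depend on $\theta$ and $C_0$ alone.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AI} {\sc Arnold L., Imkeller P.} {\it Stratonovich calculus with
spatial parameters and anticipative problems in multiplicative ergodic
theory.} Stochastic Process. Appl. {\bf 62} (1996), 19--54.

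\bibitem{Be} {\sc Bednorz W.} {\it H\"older continuity of random processes.}
arXiv:math/0703545.

\bibitem{Ca} {\sc Campanato S.} {\it Propriet\`a di h\"olderianit\`a di alcune
classi di funzioni.} Ann. Scuola Norm. Sup. Pisa (3) {\bf 17} (1963),
175--188.

\bibitem{CW} {\sc Cox S., van Winden J.} {\it Sharp supremum and H\"older
bounds for stochastic integrals indexed by a parameter.} arXiv:2409.13615.

\bibitem{GRR} {\sc Garsia A.M., Rodemich E., Rumsey H., Jr.} {\it A real
variable lemma and the continuity of paths of some Gaussian processes.}
Indiana Univ. Math. J. {\bf 20} (1970/71), 565--578.

\bibitem{He} {\sc Heinkel B.} {\it Mesures majorantes et th\'eor\`eme de la
limite centrale dans $C(S)$.} Z. Wahrsch. Verw. Gebiete {\bf 38} (1977),
339--351.

\bibitem{HS} {\sc Hynd R., Seuffert F.} {\it Extremal functions for Morrey's
inequality.} arXiv:1810.04393.

\bibitem{KU} {\sc Kr\"atschmer V., Urusov M.} {\it A Kolmogorov--Chentsov type
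theorem on general metric spaces with applications to limit theorems for
Banach-valued processes.} arXiv:2107.13837.

\bibitem{KR} {\sc Kwapie\'n S., Rosi\'nski J.} {\it Sample H\"older continuity
of stochastic processes and majorizing measures.} Progr. Probab. {\bf 58},
Birkh\"auser, Basel, 2004, 155--163.

\bibitem{La} {\sc Lamperti J.} {\it On convergence of stochastic processes.}
Trans. Amer. Math. Soc. {\bf 104} (1962), 430--435.

\bibitem{LT} {\sc Ledoux M., Talagrand M.} {\it Probability in Banach Spaces.}
Springer, Berlin, 1991.

\bibitem{OS} {\sc Ostrovsky E., Sirota L.} {\it Central Limit Theorem in
H\"older spaces in the terms of majorizing measures.} arXiv:1409.6054.

\bibitem{OS2} {\sc Ostrovsky E., Sirota L.} {\it Simplification of the
majorizing measures method, with development.} arXiv:1302.3202.

\bibitem{RS} {\sc Ra\v ckauskas A., Suquet Ch.} {\it Central limit theorems in
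H\"older topologies for Banach space valued random fields.} Teor. Veroyatn.
Primen. {\bf 49} (2004), 109--125.

\bibitem{Si} {\sc Simon L.} {\it Schauder estimates by scaling.} Calc. Var.
Partial Differential Equations {\bf 5} (1997), 391--407.

\end{thebibliography}
\end{document}
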